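# A Short Proof of Stability for Neural Lyapunov MPC, with a Corrected Robustness Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mittal et al. stated a five-part stability and robustness theorem for discounted, soft-constrained Model Predictive Control (MPC) with a scaled Lyapunov function as terminal cost. We give a short, self-contained proof based on one lemma, which holds for input sequences that need not be optimal. The four exact-model parts follow under the hypotheses of the original proof, including a quadratic bound on the demonstrator's stage cost. The fifth part gives an explicit margin for the model error, and we show that this margin is false. We prove a corrected margin when the terminal weight is large and predictions stay in the compact set where the model is accurate. For horizon $N$, the corrected margin is optimal up to a factor $8N$.

## I. Introduction

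A controller learned from data needs a stability guarantee that survives errors in the learned model. Neural Lyapunov MPC [1] learns a Lyapunov function from a demonstrator and uses a multiple of it as the terminal cost. Its main guarantee, [1, Theorem 2], covers short horizons, discounting and model error.

The known proof combines four results:

- stability under a terminal constraint [2];
- removal of that constraint, by showing through the principle of optimality that optimal predictions end in the terminal set [3];
- a theorem on discounted infinite-horizon control [4];
- robustness through uniform continuity of the optimal cost [5], used with a smaller terminal set.

Our proof uses none of them. We cut a prediction at the state where the Lyapunov function is smallest, and let the demonstrator continue from there. The prediction need not be optimal or end in the terminal set. This also handles model error, because a plan that is optimal for the learned model is nearly optimal for the true system. All closed-loop statements then follow from the same lemma.

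One claim of [1] cannot be proved: the explicit margin in its fifth part admits a scalar counterexample. We replace it with a margin that does not depend on the scaling or the discount. This requires a large terminal weight, and it requires predictions to stay where the error bound holds, as [1] tacitly assumes. Without these two requirements we still obtain a positive, scaling-dependent margin, for horizon one or a discount near one.

## II. Preliminaries and Assumptions

*a) System and stage cost.* The plant is

$$x(t+1)=f(x(t),u(t)),\qquad f(0,0)=0, \tag{1}$$

where $f:\mathbb R^n\times\mathbb U\to\mathbb R^n$ is continuous. The state and input constraint sets $\mathbb X$ and $\mathbb U$ are compact. The stage cost is $\ell(x,u)=q(x)+u^TRu$, where $q(x)=x^TQx$ and $Q,R\succ0$. Let $l_\ell$ be the least eigenvalue of $Q$. We write $V^\star$ for the optimal constrained infinite-horizon cost, discounted or not.

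*b) Lyapunov function and demonstrator.* The function $V$ is locally Lipschitz, $l_s>0$, and

$$l_\ell\|x\|^2\le V(x)\le L_V\|x\|^2,\qquad \mathbb X_s:=\{V\le l_s\}\subseteq\mathbb X. \tag{2}$$

There are a policy $K:\mathbb X_s\to\mathbb U$ and constants $\lambda\in[0,1)$, $c>0$ such that

$$V(f(x,K(x)))\le\lambda V(x),\qquad \ell(x,K(x))\le cV(x)\qquad(x\in\mathbb X_s). \tag{3}$$

The second inequality is assumed within the proof in [1], in the form $\ell(x,K(x))\le L_\ell\|x\|^2$. Thus one may take $c=L_\ell/l_\ell$.

*c) Surrogate model.* The model $\hat f$ is continuous. On a compact set $\tilde{\mathbb X}\supseteq\mathbb X$ it is Lipschitz in $x$ with constant $L_{\hat fx}$, and

$$\|f(x,u)-\hat f(x,u)\|\le\mu\qquad\text{on }\tilde{\mathbb X}\times\mathbb U. \tag{4}$$

By $\mu=0$ we mean the exact model $\hat f=f$.

## III. Neural Lyapunov MPC

### A. The controller

Fix a horizon $N\ge1$, a discount $\gamma\in(0,1]$ and a scaling $\alpha$. The *terminal weight* is $a=\gamma^N\alpha$. Eliminating the slack variables of [1] leaves the penalty

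$$p(x)=\min_{y\in\mathbb X}\big(\eta_1\|y-x\|^2+\eta_2\|y-x\|_1\big),\qquad\eta_1,\eta_2>0.$$

It is nonnegative, locally Lipschitz and zero on $\mathbb X$.

A *plan* $\mathbf u\in\mathbb U^N$ at $x$ has rollout $x_0=x$, $x_{i+1}=f(x_i,u_i)$ and cost

$$J(x,\mathbf u)=\sum_{i=0}^{N-1}\big(\gamma^i\ell(x_i,u_i)+p(x_i)\big)+aV(x_N). \tag{5}$$

Define $\hat J$ in the same way using $\hat f$. The MPC applies to (1) the first input of any minimiser of $\hat J(x(t),\cdot)$.

Let $W(x)=\min_{\mathbf u}J(x,\mathbf u)$. The candidate region of attraction in [1] is

$$\Upsilon=\{W\le r\},\qquad r=d\sum_{i=0}^{N-1}\gamma^i+al_s,\qquad d=\inf_{x\notin\mathbb X_s}q(x). \tag{6}$$

### B. Stability and robustness

Two statements below use the following condition.

**Assumption 1.** $\tilde{\mathbb X}$ contains every state that $f$ or $\hat f$ can reach from $\Upsilon$ in at most $N$ steps.

The proof in [1] relies on such a condition tacitly. It bounds predicted costs by a supremum over a bounded set, and it applies the local bound (4) along all trajectories. Since $\Upsilon\subseteq\{q\le r\}$ is bounded, the assumption asks that $\tilde{\mathbb X}$ be large enough. If the states that can be steered into $\mathbb X_s$ within $N$ steps form a bounded set, one compact set serves all $\alpha$ and $\gamma$ allowed below, because our proof shows that $\Upsilon$ consists of such states.

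Let $M_V$ and $M_\ell$ be Lipschitz constants of $V$ and $q+p$ on $\tilde{\mathbb X}$, and put

$$
\begin{gathered}
\bar a=\frac{c}{1-\lambda},\qquad C=\sum_{i=0}^{N-1}\gamma^i+\frac{aL_V}{l_\ell},\qquad S=(N-1)\max_{\tilde{\mathbb X}\times\mathbb U}(\ell+p),\\
\sigma=\sum_{i=0}^{N-1}L_{\hat fx}^i,\qquad \epsilon=2(NM_\ell+aM_V)\sigma\mu .
\end{gathered}
$$

We call the closed loop *exponentially stable on $\Upsilon$* if $\Upsilon$ is invariant and, for some $\rho<1$, every trajectory from $\Upsilon$ satisfies $q(x(t))\le C\rho^tq(x(0))$.

**Theorem 1 (Stability and robustness).** *In the setting of Section II, let $a\ge\bar a$. Then $\Upsilon$ strictly contains $\mathbb X_s$, and the following hold.*

1. *If $N=1$ and $\mu=0$, the closed loop is exponentially stable on $\Upsilon$.*

2. *Let $N>1$ and $\mu=0$.*

   *(a) If $\gamma>1-l_\ell/(\alpha L_V)$, in particular if $\gamma=1$, the closed loop is exponentially stable on $\Upsilon$.*

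   *(b) If Assumption 1 holds and $0<2(1-\gamma)S\le d$, every trajectory from $\Upsilon$ stays in $\Upsilon$ and visits $\mathbb B_\gamma=\{q\le2(1-\gamma)S\}\subseteq\mathbb X_s$ infinitely often.*

3. *If $\mu=0$ and $\alpha V=V^\star$ on $\mathbb X_s$, the closed loop is exponentially stable on $\Upsilon$.*

4. *On $\mathbb X_s$ we have $V^\star\le\bar aV\le\alpha V$.*

5. *Let Assumption 1 hold, and suppose that*

   $$\mu\le\bar\mu<\frac{(1-\lambda)l_s}{2\sigma M_V},\qquad a\ge a_1:=\frac{cl_s+S+2NM_\ell\sigma\bar\mu}{(1-\lambda)l_s-2\sigma M_V\bar\mu}. \tag{7}$$

   *Then $\Omega=\{W+\epsilon\le r\}$ is invariant, and $\Omega\supseteq\mathbb X_s\supseteq\beta\Upsilon$ for $\beta=\sqrt{d/r}$. Every trajectory from $\Omega$ satisfies*

   $$q(x(t))\le C(1-1/C)^t\,q(x(0))+C\big(\epsilon+(1-\gamma)S\big). \tag{8}$$

   *Hence the closed loop is input-to-state practically stable (ISpS), and $x(t)$ converges to the set $\mathbb B_{N,\gamma,\mu}=\{q\le C(\epsilon+(1-\gamma)S)\}$.*

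The parts are numbered as in [1, Theorem 2]. The proof is in the Appendix.

*a) Thresholds.* The original statement asks for thresholds $\bar\alpha$, $\bar\gamma\in(0,1]$ and $\bar\mu$. Under Assumption 1, take $\bar\gamma=2S/(2S+d)<1$ if $N>1$, and any $\bar\gamma$ if $N=1$. Then take $\bar\mu$ from (7) and $\bar\alpha=a_1/\bar\gamma^N$.

Parts 1–4 of the original statement also follow without Assumption 1. For $N>1$, take $\bar\gamma=1$ and $\bar\alpha=\bar a$; part 2(a) adds a range of discounts below one for each $\alpha>\bar a$. For $N=1$ and any $\gamma$, take $\bar\alpha=\bar a/\gamma$. The proof in [1] has the same dependence on $\gamma$.

*b) Sets.* The sets $\mathbb B_\gamma$ grow as $\gamma$ decreases, and $\mathbb B_1=\{0\}$. As in the original proof, reaching $\mathbb B_\gamma$ for $\gamma<1$ means entering it. The original statement also restricts $x(0)$ to the one-step controllable set $\mathcal C(\mathbb X_s)$, a restriction we do not need. With an exact model and large $a$, the Appendix covers all of $\mathcal C(\mathbb X_s)$ as well.

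*c) The value-function case.* The hypothesis of part 3 forces $\gamma=1$, both for our threshold on $\alpha$ and for the one in [1]. The discounted result behind it is part 2(a), which attains the discount threshold used in [1] without assuming $\alpha V=V^\star$.

## IV. A Scalar Example

Part 5 of [1, Theorem 2] asserts ISpS under the condition

$$\mu^2<\frac{(1-\lambda)l_s}{L_VL_{\hat fx}^{2N}}. \tag{9}$$

Its derivation uses $V(x+w)\le V(x)+L_V\|w\|^2$, which omits a cross term. To see that the conclusion itself fails, take $0<h<1$ and

$$
\begin{gathered}
f(x,u)=(1+h)x+u,\qquad \hat f(x,u)=(1+h)x,\qquad V(x)=x^2,\qquad K(x)=-2hx,\\
\mathbb X=[-1,1],\qquad\tilde{\mathbb X}=[-2,2],\qquad\mathbb U=[-2h,2h],\qquad Q=R=l_s=1.
\end{gathered}
\tag{10}
$$

**Theorem 2 (Failure of the original margin).** *Fix $N\ge1$. For all small $h$, the data (10) satisfy Section II and (9), and they satisfy Assumption 1 whenever $a\ge\bar a$. Yet for every $\alpha$ and $\gamma$, every closed-loop trajectory with $x(0)\ne0$ is unbounded. As $h\to0$, the ratio of $\mu$ to the bound $(1-\lambda)l_s/(2\sigma M_V)$ in (7) tends to $8N$.*

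So the bound in (7) cannot be enlarged by a factor greater than $8N$, however large the terminal weight. In particular, a general margin must shrink like $1-\lambda$, whereas (9) shrinks only like $\sqrt{1-\lambda}$.

## V. Related Work

The closest argument is that of Limon et al. [3]. The undiscounted form of the region (6) is theirs, as is the observation that a prediction avoiding $\mathbb X_s$ is expensive. Their argument remains in use: see [6, Lemmas 5–6 and Theorem 7], which compares optimal costs across horizons and applies the principle of optimality. For $\gamma=1$ and $\mu=0$, our proof saves only these two steps. The larger saving is that discounting and model error need no separate theory.

Appending a local policy to a plan is classical [2]. Replanning from a well-chosen intermediate state is familiar from MPC without a Lyapunov terminal cost [7], and the minimum of a function along the horizon appears in contraction-based MPC [8]. Descent from suboptimal plans goes back to [9] and is characterised in [10].

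Turning model error into suboptimality is the simulation-lemma idea from reinforcement learning [11]. The rollout estimate we use for it also appears in the performance analysis of [1]. Conditions of the form $(1-\gamma)C<1$ come from [4].

Moldenhauer et al. [12] treat discounted MPC under model error through continuity of the optimal cost. Their bounds are uniform in the horizon, which ours are not. Their setting has no terminal cost, and it requires a long horizon and an error that vanishes at the origin.

## VI. Conclusions

Cutting a plan where the terminal cost is smallest gives a descent inequality that does not require optimality. It yields the exact-model guarantees of Neural Lyapunov MPC and, under Assumption 1 with a large terminal weight, a corrected explicit margin for model error. We have not determined the best dependence of that margin on $N$.

## References

[1] M. Mittal, M. Gallieri, A. Quaglino, S. S. Mirrazavi Salehian and J. Koutník, "Neural Lyapunov model predictive control: Learning safe global controllers from sub-optimal examples," arXiv:2002.10451, 2020.

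[2] D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica* 36, 2000.

[3] D. Limon, T. Alamo, F. Salas and E. F. Camacho, "On the stability of constrained MPC without terminal constraint," *IEEE Trans. Autom. Control* 51, 2006. A 2003 conference version is cited in [1].

[4] V. Gaitsgory, L. Grüne, C. M. Kellett and S. R. Weller, "Stabilization with discounted optimal control: the discrete time case," preprint, 2016.

[5] D. Limon et al., "Input-to-state stability: A unifying framework for robust model predictive control," in *Nonlinear Model Predictive Control*, Springer, 2009.

[6] M. Perez, I. Sanchez, F. Fele and D. Limon, "On the recursive feasibility and stability of MPC without terminal constraints," arXiv:2611.23017, 2026.

[7] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control* 50, 2005.

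[8] M. Alamir, "Contraction-based nonlinear model predictive control formulation without stability-related terminal constraints," *Automatica* 75, 2017.

[9] P. O. M. Scokaert, D. Q. Mayne and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control* 44, 1999.

[10] A. Bahari Kordabad, R. Majumdar, S. Soudjani and A. Taheri, "Rethinking terminal conditions in model predictive control with Lean verification," arXiv:2612.39465, 2026.

[11] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning* 49, 2002.

[12] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

## Appendix: Proof of the Theorems

### Proof of Theorem 1

Put $b=c+\lambda a$. The hypothesis $a\ge\bar a$ says that $b\le a$. Since $V\le(L_V/l_\ell)q$, we have $d>0$. The closed set $\mathbb X_s$ contains $\{q<d\}$, so it contains $\{q\le d\}$.

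*a) Cost of the demonstrator.* By (3), $K$ keeps $\mathbb X_s$ invariant and so incurs no penalty there. For $z\in\mathbb X_s$,

$$\ell(z,K(z))+aV(f(z,K(z)))\le bV(z)\le aV(z).$$

Telescoping along $m\ge1$ steps of $K$ from $z_0\in\mathbb X_s$ gives

$$\sum_{k=0}^{m-1}\ell(z_k,K(z_k))+aV(z_m)\le bV(z_0). \tag{11}$$

The case $a=b=\bar a$, with $m\to\infty$, proves **part 4**.

The case $m=N$ gives $W\le bV<r$ on $\mathbb X_s$. The set $\{W<r\}$ is open, since $W$ is a minimum of continuous functions. It therefore strictly contains the nonempty compact set $\mathbb X_s$, and so does $\Upsilon$. We also have

$$q\le W\le Cq\qquad\text{on }\Upsilon. \tag{12}$$

On $\mathbb X_s$ the upper bound follows from $W\le aV$. Elsewhere it follows from $W\le r$, $d\le q$ and $l_s<V$.

*b) Cutting a plan.* For a plan $\mathbf u$ at $x$, write $J=J(x,\mathbf u)$ and

$$T=\sum_{i=1}^{N-1}\big(\gamma^{i-1}\ell(x_i,u_i)+p(x_i)\big).$$

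By (5), $\gamma T+aV(x_N)\le J-q(x)$.

**Lemma 1.** *Every plan with $J-q(x)\le r-d$ satisfies*

$$W(x_1)\le T+b\min\{l_s,V(x_N)\}. \tag{13}$$

*Consequently,*

$$\gamma W(x_1)\le J-q(x), \tag{14}$$

$$W(x_1)\le J-q(x)+(1-\gamma)T. \tag{15}$$

*Proof.* Choose $j\in\{1,\dots,N\}$ minimising $V(x_j)$. If $V(x_j)>l_s$, then $x_1,\dots,x_N$ all lie outside $\mathbb X_s$, and

$$J-q(x)>d\sum_{i=1}^{N-1}\gamma^i+al_s=r-d.$$

Hence $x_j\in\mathbb X_s$. Starting from $x_1$, apply $u_1,\dots,u_{j-1}$ and then follow $K$ for $N-j+1$ steps. By (11), this plan costs at most $T+bV(x_j)$, which proves (13). Both consequences follow from $b\le a$ and $\gamma T+aV(x_N)\le J-q(x)$. ∎

The lemma applies whenever

$$J\le W(x)+\epsilon\le r\qquad\text{and}\qquad\epsilon\le(a-b)l_s. \tag{16}$$

Indeed, if $x\notin\mathbb X_s$, then $q(x)\ge d$. If $x\in\mathbb X_s$, then $J\le bl_s+\epsilon\le al_s\le r-d$.

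*c) Exact model.* Here $\epsilon=0$, and the MPC plan satisfies (16) at every $x\in\Upsilon$, with $J=W(x)$. The next closed-loop state is $x_1$.

If $N=1$, then $T=0$, so (15) and (12) give $W(x_1)\le\rho W(x)$ with $\rho=1-1/C$.

For any $N$, (14) and (12) give the same bound with $\rho=(1-1/C)/\gamma$. Under the hypothesis of part 2(a) this $\rho$ is below one, because

$$(1-\gamma)C=1-\gamma^N+\gamma^N(1-\gamma)\frac{\alpha L_V}{l_\ell}<1.$$

In both cases $\Upsilon$ is invariant, and (12) gives $q(x(t))\le C\rho^tq(x(0))$. This proves **parts 1 and 2(a)**.

If $\alpha V=V^\star$ on $\mathbb X_s$, part 4 gives $\alpha\le\bar a\le\gamma^N\alpha$. Thus $\gamma=1$, and **part 3** follows.

In part 2(b) we have $T\le S$, so (15) gives $W(x_1)\le r-d+(1-\gamma)S\le r$. Thus $\Upsilon$ is invariant. Outside $\mathbb B_\gamma$, (15) lowers $W$ by at least $(1-\gamma)S>0$ per step. Since $W\ge0$, no trajectory can remain outside $\mathbb B_\gamma$ from some time on. Also $\mathbb B_\gamma\subseteq\{q\le d\}\subseteq\mathbb X_s$. This proves **part 2(b)**.

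*d) Surrogate model.* Run one plan from $x\in\Upsilon$ under both $f$ and $\hat f$. By Assumption 1 and (4), the rollouts satisfy

$$\|x_{i+1}-\hat x_{i+1}\|\le\mu+L_{\hat fx}\|x_i-\hat x_i\|. \tag{17}$$

They therefore stay within $\sigma\mu$ of each other, and $|J-\hat J|\le\epsilon/2$. If $\hat{\mathbf u}$ minimises $\hat J(x,\cdot)$ and $\mathbf u^\star$ minimises $J(x,\cdot)$, then

$$J(x,\hat{\mathbf u})\le\hat J(x,\hat{\mathbf u})+\tfrac\epsilon2\le\hat J(x,\mathbf u^\star)+\tfrac\epsilon2\le W(x)+\epsilon. \tag{18}$$

Rearranging (7) gives $S+\epsilon\le(a-b)l_s$. Hence $\mathbb X_s\subseteq\Omega$, and $\hat{\mathbf u}$ satisfies (16) at every $x\in\Omega$. Since $T\le S$, (13) gives

$$W(x_1)+\epsilon\le S+bl_s+\epsilon\le al_s\le r,$$

so $\Omega$ is invariant. By (15), (18) and (12),

$$W(x_1)\le(1-1/C)W(x)+\epsilon+(1-\gamma)S.$$

Iterating and using (12) gives (8).

Finally, $\Upsilon\subseteq\{q\le r\}$, so $\beta\Upsilon\subseteq\{q\le d\}\subseteq\mathbb X_s$. This inclusion also holds if $\Upsilon$ is defined using $\hat J$. This proves **part 5**. ∎

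### Extensions of Theorem 1

Neither extension is used above.

*a) A margin without Assumption 1.* Fix $\alpha$ and $\gamma$ as in part 1 or 2(a), with the corresponding $\rho<1$. We show that for all small $\mu$ the closed loop is input-to-state stable on $\beta\Upsilon$, for some $\beta>0$.

Put $\delta=\frac12\sqrt{l_s/L_V}$, so that the ball of radius $2\delta$ about the origin lies in $\tilde{\mathbb X}$. Choose $r_0\in(0,al_s]$ so small that any rollout of cost at most $r_0$, under either model, stays in the ball of radius $\delta$. If $\sigma\mu\le\delta$, induction with (17) keeps the other rollout of that plan in $\tilde{\mathbb X}$. Thus $|J-\hat J|\le\epsilon/2$ whenever $\min\{J,\hat J\}\le r_0$.

Let $W(x)+\epsilon\le r_0$. Applying this estimate first to $\mathbf u^\star$ and then to $\hat{\mathbf u}$ gives (18). Since $r_0\le r-d$, Lemma 1 applies and yields

$$W(x_1)\le\rho W(x)+\epsilon/\gamma.$$

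Take $\mu$ so small that $\epsilon+\epsilon/\gamma\le(1-\rho)r_0$. Then $\{W+\epsilon\le r_0\}$ is invariant, and trajectories in it satisfy

$$q(x(t))\le C\rho^tq(x(0))+\frac{\epsilon}{\gamma(1-\rho)}.$$

This set contains the neighbourhood $\{W\le r_0/2\}$ of the origin, hence $\beta\Upsilon$ for some $\beta>0$.

*b) The one-step controllable set.* Let $\mathcal C(\mathbb X_s)$ consist of the $x\in\mathbb X$ with $f(x,u)\in\mathbb X_s$ for some $u\in\mathbb U$. For $\mu=0$ and all large $a$, the closed loop from any such $x$ is in $\Upsilon$ after at most one step.

To see this, put $G=\max_{\mathbb X\times\mathbb U}\ell$. If $N>1$, then (11) gives $W(x)\le G+bl_s\le r$ for large $a$.

If $N=1$, optimality gives $V(x_1)\le l_s+G/a$. The set $\{y:\min_uV(f(y,u))<\frac{1+\lambda}2l_s\}$ is open and contains $\mathbb X_s$. By compactness it contains $\{V\le l_s+\tau\}$ for some $\tau>0$. On this sublevel set, $W\le G'+\frac{1+\lambda}2al_s$ with $G'$ independent of $a$. So $W(x_1)\le r$ for large $a$.

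### Limitations of Theorem 1

The theorem concerns global minimisers of the MPC problem, as does the proof in [1]. It does not assert that the soft state constraints hold at all times. Part 2(b) gives repeated visits to $\mathbb B_\gamma$ and does not assert convergence to it. The gain in (8) grows with $\alpha$.

### Proof of Theorem 2

The data (10) satisfy Section II with

$$\lambda=(1-h)^2,\qquad c=1+4h^2,\qquad L_{\hat fx}=1+h,\qquad\mu=2h.$$

The error bound holds on all of $\mathbb R\times\mathbb U$. Take $L_V=M_V=4$, which serves both as the constant in (2) and as a Lipschitz constant of $V$ on $\tilde{\mathbb X}$. Then (9) reads

$$4h^2<\frac{h(2-h)}{4(1+h)^{2N}},$$

which holds for small $h$. It then also holds with $L_V=1$.

If $a\ge\bar a$, the proof of Lemma 1 shows that every $x\in\Upsilon$ can be steered into $[-1,1]$ within $N$ steps. Since $|f(x,u)|\ge|x|-2h$, this forces $|x|\le1+2Nh$. All predictions from $x$ are then bounded by $(1+h)^N(1+4Nh)$, which is at most $2$ for small $h$. So Assumption 1 holds.

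The surrogate predictions do not depend on the inputs. The unique minimiser of $\hat J$ is therefore the zero plan, for every $\alpha$ and $\gamma$. Hence $x(t)=(1+h)^tx(0)$, which is unbounded whenever $x(0)\ne0$. This excludes ISpS on any neighbourhood of the origin.

Finally,

$$\mu\cdot\frac{2\sigma M_V}{(1-\lambda)l_s}=\frac{16\sigma}{2-h}\longrightarrow8N\qquad(h\to0).\qquad ∎$$
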